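\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\Ms}{M_{\mathrm{sys}}}

\begin{document}
\title{Aggregate Service Rates Determine the Service Rate Region of a Linear Code up to a Logarithmic Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A coded storage system can serve a demand vector only if the total demand for each subset of data objects is at most the maximum aggregate service rate of that subset. In this paper, we ask how far these conditions are from being sufficient. We define the aggregate gap of a generator matrix as the smallest factor by which the server capacities must be multiplied in order to serve every demand vector that satisfies them. For a linear code of length $n$, dimension $k<n$ and dual distance $d^\perp\geq2$, put $Q=\min\{n-k,\,n/d^\perp\}$. We first show that the gap is at most $\ln\min\{k-d^\perp+2,\,Q\}+7$. For systematic generator matrices, $Q$ can be replaced by $Q/(1+\ln Q)$. We then show that, for every possible triple $(n,k,d^\perp)$, both bounds are attained up to an absolute additive constant over all sufficiently large fields. Over any fixed finite field, with unrestricted length, the worst-case gap in dimension $k$ is $\ln k+O(1)$. As applications, we obtain constant bounds for all generator matrices of MDS and near-MDS codes, and the exact gap on small subsets of data objects of systematic codes whose minimum-weight dual codewords support designs.
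\end{abstract}

\section{Introduction}
A distributed storage system has to answer requests for data objects of very different popularity with servers of limited capacity. When the objects are stored by means of a linear code, each of them can be recovered from several sets of servers, and the requests for a popular object can be spread over these sets. This flexibility has a cost, since a request served from coded data occupies several servers at once.

The \emph{service rate region} (SRR) is the set of demand vectors that such a system can support \cite{Aktas,Polytope}. It has been studied for MDS and simplex codes \cite{Aktas}, Reed--Muller codes \cite{Geo,LyRM,Yu} and Hamming codes \cite{Hamming}. For general codes, Alfarano \textit{et al.} \cite{Dual} obtained outer bounds from the dual distance, and Ly and Soljanin \cite{Ly} related the maximum rate of a single object to combinatorial designs.

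A complete description of the SRR is seldom available. Much recent work therefore concerns the \emph{maximum aggregate service rate} $\sigma(I)=(\sum_{i\in I}\lambda_i)^*$ of a subset $I$ of the data objects. Choudhary and Bhaintwal \cite{Hamming} studied it for systematic binary Hamming codes, and Yu \textit{et al.} \cite{Yu} for pairs of objects in Reed--Muller codes. Yadav, Choudhary and Bhaintwal \cite{YCB} investigated it for arbitrary linear codes and arbitrary subsets. They bounded it in terms of the dual distance $d^\perp$. For systematic generator matrices and $|I|=t\leq\min\{d^\perp-1,n-d^\perp+1\}$, they showed that $\sigma(I)=t+(n-t)/(d^\perp-1)$ when the minimum-weight dual codewords support a $(t+1)$-design.

Their work leads us to ask what the aggregate rates reveal about the region. Suppose that $\sigma(I)$ is known for every $I$, and that a demand vector satisfies
\begin{equation}\label{eq:hall}
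\sum_{i\in I}\lambda_i\leq\sigma(I)\qquad\text{for all } I\subseteq\{1,\ldots,k\}.
\end{equation}
Can it be served? When every request occupies a single server, the answer is yes, by the fractional form of Hall's theorem. For coded systems the answer is no in general, as the facets with unequal coefficients found in \cite{Geo,Yu} already show. We call the smallest server capacity that suffices for all demand vectors satisfying \eqref{eq:hall} the \emph{aggregate gap} $\gamma(G)$ of the generator matrix $G$. To our knowledge, its size has not been investigated.

The closest earlier arguments come from multicommodity flows, where $\sigma(I)$ corresponds to a maximum total flow and achievability corresponds to a concurrent flow. Kahale \cite{Kahale} reduced the sparsest cut problem to the multicut problem by thresholding the distances in a dual solution, at a cost logarithmic in the total demand. Plotkin and Tardos \cite{PT} removed the dependence of the flow--cut ratio on the demands by treating different scales separately. We use both ideas, and thresholding alone gives $\gamma(G)\leq1+\ln n$. Our contribution is to determine how the worst-case gap depends on the length, the dimension and the dual distance together, up to an additive constant.

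To state the results, put
\begin{equation}\label{eq:par}
s=k-d^\perp+2,\quad Q=\min\Bigl\{n-k,\frac{n}{d^\perp}\Bigr\},\quad M=\min\{s,Q\},\quad \Ms=\min\Bigl\{s,\frac{Q}{1+\ln Q}\Bigr\},
\end{equation}
where $2\leq d^\perp\leq k+1\leq n$. Section \ref{sec:pre} contains the definitions and two known lemmas. In Section \ref{sec:upper}, we prove that $\gamma(G)\leq\ln k+2$ and $\gamma(G)\leq\ln M+7$ for every generator matrix (Theorem \ref{thm:upper}), and that $\gamma(G)\leq\ln\Ms+7$ for every systematic one (Theorem \ref{thm:sys}). In Section \ref{sec:lower}, we first give explicit long systematic codes over every finite field with $\gamma(G)\geq\ln k-7$ (Theorem \ref{thm:field}). We then construct, for each triple $(n,k,d^\perp)$ and all sufficiently large fields, generator matrices with gap at least $\ln M-9$ and systematic generator matrices with gap at least $\ln\Ms-9$ (Theorem \ref{thm:lower}). Thus, over large fields, the worst-case gaps are
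\[
\ln M+O(1)\quad\text{in general},\qquad\qquad\ln\Ms+O(1)\quad\text{for systematic matrices}.
\]
In Section \ref{sec:app}, we treat MDS codes, near-MDS codes and codes of large dual distance, and we compute the exact gap on the subsets covered by the design theorem of \cite{YCB} (Theorem \ref{thm:design}).

\section{Preliminaries and Notation}\label{sec:pre}
In this section, we describe the storage model, define the aggregate gap, and record two known facts.

We write $[m]=\{1,\ldots,m\}$ and $a_+=\max\{a,0\}$. The $i$-th standard basis vector is $\be_i$, and $\mathbf 1_S$ is the indicator vector of a set $S$. For a real vector $x$, we put $x(S)=\sum_{v\in S}x_v$.

Let $G$ be a $k\times n$ matrix of rank $k$ over $\F_q$ without zero columns. The data objects $\mathbf u=(u_1,\ldots,u_k)$ are stored on $n$ servers of unit capacity, and server $v$ holds $\mathbf uG^{(v)}$, where $G^{(v)}$ is the $v$-th column of $G$. We call $G$ \emph{systematic} if, after renumbering the servers, $G^{(i)}=\be_i$ for all $i\in[k]$.

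Whenever we refer to the dual distance $d^\perp$, we assume that $k<n$. It is the smallest number of linearly dependent columns of $G$, and hence $2\leq d^\perp\leq k+1\leq n$. A triple of integers $(n,k,d^\perp)$ satisfying these inequalities is called \emph{admissible}. For such a triple, the four numbers in \eqref{eq:par} are at least $1$.

A set $R\subseteq[n]$ is a \emph{recovery set} for $u_i$ if $\be_i$ belongs to the span of the columns indexed by $R$. Let $\mathcal R_i$ be the family of inclusion-minimal recovery sets for $u_i$.

\begin{definition}[\cite{Aktas,Polytope}]
The service rate region $\Lambda(G)$ consists of the vectors $\bl\in\R_{\geq0}^k$ for which there are numbers $\lambda_{i,R}\geq0$ with
\[
\sum_{R\in\mathcal R_i}\lambda_{i,R}=\lambda_i\quad\text{for all }i\in[k],\qquad\qquad
\sum_{i=1}^k\ \sum_{R\in\mathcal R_i:\,v\in R}\lambda_{i,R}\leq1\quad\text{for all }v\in[n].
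\]
Such numbers form a feasible allocation. The maximum aggregate service rate of $I\subseteq[k]$ is $\sigma(I)=\max\{\bl(I)\mid\bl\in\Lambda(G)\}$.
\end{definition}

The region $\Lambda(G)$ is a convex polytope containing $\be_1,\ldots,\be_k$, and it is closed under decreasing coordinates within $\R^k_{\geq0}$. If all servers have capacity $c$, the region becomes $c\Lambda(G)$.

\begin{definition}
The aggregate region and the aggregate gap of $G$ are
\[
\A(G)=\{\bl\in\R^k_{\geq0}\mid\bl(I)\leq\sigma(I)\text{ for all }I\subseteq[k]\},\qquad
\gamma(G)=\min\{c>0\mid\A(G)\subseteq c\Lambda(G)\}.
\]
\end{definition}

Thus $\gamma(G)^{-1}\A(G)\subseteq\Lambda(G)\subseteq\A(G)$ and $\gamma(G)\geq1$.

\begin{lemma}[{\cite[Lemma 3]{YCB}; see \cite{Ly} for $q=2$}]\label{lem:size}
Let $\mathcal O$ be a recovery set for $u_i$ of the smallest size $a$. Then every $R\in\mathcal R_i\setminus\{\mathcal O\}$ satisfies $|R|\geq\max\{a,d^\perp-a\}\geq d^\perp/2$.
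\end{lemma}

A \emph{weighting} of the servers is a vector $w\in\R^n_{\geq0}$. We define
\[
y_i(w)=\min\{w(R)\mid R\text{ is a recovery set for }u_i\}.
\]
The next lemma is the usual duality criterion, known for flows from the work of Iri \cite{Iri} and of Onaga and Kakusho \cite{OK}.

\begin{lemma}\label{lem:dual}
\begin{enumerate}[(a)]
\item Let $\bl\in\R^k_{\geq0}$ and $c>0$. Then $\bl\in c\Lambda(G)$ if and only if $\sum_i\lambda_iy_i(w)\leq c\,w([n])$ for every weighting $w$.
\item If a weighting $g$ satisfies $y_i(g)\geq1$ for all $i\in I$, then $\sigma(I)\leq g([n])$.
\end{enumerate}
\end{lemma}
\begin{proof}
The vectors of server loads obtained by splitting $\bl$ among the minimal recovery sets form the polytope $P=\sum_i\lambda_i\operatorname{conv}\{\mathbf 1_R\mid R\in\mathcal R_i\}$. We have $\bl\in c\Lambda(G)$ if and only if $\min_{x\in P}\max_vx_v\leq c$. By the minimax theorem,
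\[
\min_{x\in P}\max_vx_v=\max_{w([n])=1}\ \min_{x\in P}\,w\cdot x=\max_{w([n])=1}\ \sum_i\lambda_iy_i(w).
\]
This proves (a), and (b) follows by taking $c=1$.
\end{proof}

\section{Upper Bounds on the Aggregate Gap}\label{sec:upper}
In this section, we bound the gap first for arbitrary generator matrices and then for systematic ones. By Lemma \ref{lem:dual}, we have to bound $\sum_i\lambda_iy_i(w)$ for $\bl\in\A(G)$ and $w([n])=1$. We split each $y_i(w)$ at the level $1/Q$. The following lemma shows, by applying \eqref{eq:hall} to a random subset, that the parts below this level contribute only a constant.

\begin{lemma}\label{lem:low}
Let $\bl\in\A(G)$, and let $w$ be a weighting with $w([n])=1$. Then
\[
\sum_{i=1}^k\lambda_i\min\{y_i(w),1/Q\}\leq\frac{3\mathrm e}{\mathrm e-1}<5.
\]
\end{lemma}
\begin{proof}
We first choose sets $\mathcal O_i\in\mathcal R_i$ such that every feasible allocation satisfies
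\begin{equation}\label{eq:others}
\sum_{i=1}^k\ \sum_{R\in\mathcal R_i\setminus\{\mathcal O_i\}}\lambda_{i,R}\leq2Q.
\end{equation}
If $Q=n/d^\perp$, let $\mathcal O_i$ be a smallest recovery set. Then \eqref{eq:others} follows from Lemma \ref{lem:size}, since the total load is at most $n$. If $Q=n-k$, fix $k$ servers with independent columns, and let $\mathcal O_i$ be the unique minimal recovery set for $u_i$ among them. Every other member of $\mathcal R_i$ contains one of the remaining $n-k$ servers, and \eqref{eq:others} follows again.

For $S\subseteq[n]$, let $I_S=\{i\mid\mathcal O_i\cap S\neq\emptyset\}$. The sets $\mathcal O_i$ with $i\in I_S$ carry a total rate of at most $|S|$. Hence
\begin{equation}\label{eq:IS}
\bl(I_S)\leq\sigma(I_S)\leq|S|+2Q.
\end{equation}
Now put each server $v$ in $S$ independently with probability $1-\mathrm e^{-Qw_v}\leq Qw_v$. Then $\mathbb E|S|\leq Q$. Since $w(\mathcal O_i)\geq y_i(w)$ and $1-\mathrm e^{-x}$ is increasing and concave,
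\[
\Pr(i\in I_S)=1-\mathrm e^{-Qw(\mathcal O_i)}\geq(1-\mathrm e^{-1})\min\{Qy_i(w),1\}.
\]
Taking expectations in \eqref{eq:IS} and dividing by $(1-\mathrm e^{-1})Q$ gives the result.
\end{proof}

The second lemma uses the linear structure: the light servers of a recovery set can be replaced by a cheapest basis for all the light servers.

\begin{lemma}\label{lem:rank}
Let $\bl\in\A(G)$. Suppose that a weighting $w$ vanishes on a set $T\subseteq[n]$ whose columns span a space of dimension $k-h$, where $h\geq1$. Then
\[
\sum_{i=1}^k\lambda_iy_i(w)\leq(2+\ln h)\,w([n]).
\]
\end{lemma}
\begin{proof}
Put $W=w([n])$. Go through the servers in order of nondecreasing weight, and keep a server if its column is not in the span of the columns of $T$ and of the servers kept so far. Exactly $h$ servers are kept. Let $\beta_1,\ldots,\beta_h$ be their weights. For $x\geq0$, define
\[
L_x=\{v\mid w_v\leq x\},\qquad z_i(x)=\min_{R\in\mathcal R_i}w(R\setminus L_x).
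\]
Every column of $L_x$ is spanned by the columns of $T$ and of the kept servers of weight at most $x$. Adding these servers to $R\setminus L_x$ therefore gives a recovery set again, and so
\begin{equation}\label{eq:replace}
y_i(w)\leq z_i(x)+\sum_{j:\,\beta_j\leq x}\beta_j.
\end{equation}
The function $z_i$ is nonincreasing, right-continuous and eventually zero. Hence the set of $x\geq0$ with $z_i(x)\leq hx$ is an interval $[x_i,\infty)$. Applying \eqref{eq:replace} at $x=x_i$, we obtain
\begin{equation}\label{eq:two}
\sum_i\lambda_iy_i(w)\leq h\sum_i\lambda_ix_i+\sum_{j=1}^h\beta_j\,\bl(\{i\mid x_i\geq\beta_j\}).
\end{equation}

For $x>0$, let $I_x=\{i\mid x_i>x\}$. Put $g_v=\min\{1,w_v/(hx)\}$ for $v\notin L_x$ and $g_v=0$ for $v\in L_x$. If $i\in I_x$, then $w(R\setminus L_x)>hx$ for all $R\in\mathcal R_i$, so that $y_i(g)\geq1$. By Lemma \ref{lem:dual}(b),
\begin{equation}\label{eq:Ix}
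\bl(I_x)\leq\sigma(I_x)\leq\sum_{v:\,w_v>x}\min\Bigl\{1,\frac{w_v}{hx}\Bigr\}\leq\frac W{hx}.
\end{equation}
The first term on the right of \eqref{eq:two} is therefore
\[
h\int_0^\infty\bl(I_x)\,dx\leq\sum_vh\int_0^{w_v}\min\Bigl\{1,\frac{w_v}{hx}\Bigr\}dx=(1+\ln h)W.
\]
If $\beta_j>0$, then $\{i\mid x_i\geq\beta_j\}\subseteq I_x$ for $0<x<\beta_j$. Letting $x$ increase to $\beta_j$ in \eqref{eq:Ix}, we see that the $j$-th summand of the second term is at most $W/h$. The second term is thus at most $W$, which completes the proof.
\end{proof}

We now combine the two lemmas.

\begin{theorem}\label{thm:upper}
Let $G$ be any generator matrix of a linear code over $\F_q$ with admissible parameters $(n,k,d^\perp)$. Then
\begin{enumerate}[(a)]
\item $\gamma(G)\leq\ln k+2$;
\item $\gamma(G)\leq5$ if $s=1$, and $\gamma(G)\leq\ln(s-1)+7$ if $s\geq2$;
\item $\gamma(G)\leq\ln Q+5$.
\end{enumerate}
In particular, $\gamma(G)\leq\ln M+7$.
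\end{theorem}
\begin{proof}
Part (a) follows from Lemma \ref{lem:dual}(a) and Lemma \ref{lem:rank} with $T=\emptyset$. For the other parts, let $\bl\in\A(G)$ and $w([n])=1$. By Lemma \ref{lem:low},
\begin{equation}\label{eq:split}
\sum_i\lambda_iy_i(w)\leq5+\Delta,\qquad\text{where}\quad\Delta=\sum_i\lambda_i\bigl(y_i(w)-1/Q\bigr)_+.
\end{equation}

(b) Let $T$ consist of $d^\perp-1$ servers of smallest weight. Their columns are independent, and $w(T)\leq(d^\perp-1)/n\leq1/Q$. Let $w'$ be obtained from $w$ by setting the weights on $T$ to zero. Then $y_i(w)\leq y_i(w')+w(T)$, and hence $\Delta\leq\sum_i\lambda_iy_i(w')$. If $s=1$, then $T$ is a recovery set for every object, so $\Delta=0$. Otherwise, Lemma \ref{lem:rank} with $h=s-1$ gives $\Delta\leq2+\ln(s-1)$.

(c) For $\theta>0$, let $J_\theta=\{i\mid y_i(w)>\theta\}$. Lemma \ref{lem:dual}(b), applied with $g_v=\min\{1,w_v/\theta\}$, gives
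\begin{equation}\label{eq:J}
\bl(J_\theta)\leq\sum_v\min\{1,w_v/\theta\}\leq1/\theta.
\end{equation}
Since $y_i(w)\leq1$ for all $i$, we get $\Delta=\int_{1/Q}^1\bl(J_\theta)\,d\theta\leq\ln Q$.
\end{proof}

For a systematic matrix, an object can be expensive only if its own server is heavy. This improves the last bound.

\begin{theorem}\label{thm:sys}
Let $G$ be a systematic generator matrix of a linear code over $\F_q$ with admissible parameters $(n,k,d^\perp)$. Then
\[
\gamma(G)\leq\ln\frac Q{1+\ln Q}+6,
\]
and consequently $\gamma(G)\leq\ln\Ms+7$.
\end{theorem}
\begin{proof}
Keep the notation of the preceding proof, and put $\ell=1+\ln Q$ and $\omega=\max_vw_v$. By \eqref{eq:split}, it suffices to show that $\Delta\leq\ln(Q/\ell)+1$. Since $G$ is systematic, $y_i(w)\leq\omega$ for all $i$. If $\omega\leq1/Q$, then $\Delta=0$. Otherwise, we treat a heaviest server separately in \eqref{eq:J} and obtain
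\[
\Delta\leq\int_{1/Q}^\omega\Bigl(1+\frac{1-\omega}\theta\Bigr)d\theta
\leq\omega+(1-\omega)\ln(Q\omega)
=\ln Q+(\ln\omega-\ell\omega)+(2\omega-\omega\ln\omega).
\]
For $0<\omega\leq1$, the first bracket is at most $-\ln\ell-1$ and the second is at most $2$. This proves the first assertion. The second follows from the first and Theorem \ref{thm:upper}(b).
\end{proof}

\section{Codes Attaining the Bounds up to an Additive Constant}\label{sec:lower}
In this section, we construct codes in which several objects compete for the same servers through recovery sets of many different sizes. The following lemma provides the sizes.

\begin{lemma}\label{lem:seq}
Let $K$ be a positive integer. Let $m_1<\cdots<m_t$ be the distinct values of $2\lfloor K/a\rfloor^2$ for $a\in[K]$, and put $m_0=0$. Then $t\leq K$, $m_1=2$, $m_t=2K^2$, and
\[
\sum_{j=1}^tm_j<3.3K^2,\qquad\sum_{j=1}^t\frac1{m_j}<1,\qquad
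\Phi:=\sum_{j=1}^t\Bigl(1-\frac{m_{j-1}}{m_j}\Bigr)\geq2\ln(K+1)-4.7.
\]
\end{lemma}
\begin{proof}
The assertions on $t$, $m_1$ and $m_t$ are clear, and the first two inequalities follow from $\sum_{a\geq1}a^{-2}<1.65$. For $0<x\leq2K^2$, let $m(x)$ be the least $m_j$ with $m_j\geq x$. Then $\Phi=\int_0^{2K^2}dx/m(x)$.

Let $b\in[K]$ and $2(b-1)^2<x\leq2b^2$. The integer $a=\lfloor K/b\rfloor\in[K]$ satisfies $\lfloor K/a\rfloor\geq b$ and $a/K\geq1/b-1/K\geq0$. Hence $m(x)\leq2(K/a)^2$ and $1/m(x)\geq\frac12(1/b-1/K)^2$. It follows that
\[
\Phi\geq\sum_{b=1}^K(2b-1)\Bigl(\frac1b-\frac1K\Bigr)^2
\geq\sum_{b=1}^K\Bigl(\frac2b-\frac1{b^2}\Bigr)-4+1\geq2\ln(K+1)-4.7.\qedhere
\]
\end{proof}

Once $K$ is chosen, $t$, $m_j$ and $\Phi$ will have these meanings in the rest of this section. Our first construction is explicit and works over every field.

\begin{theorem}\label{thm:field}
For every prime power $q$ and every $k\geq1$, there is a systematic generator matrix $G$ over $\F_q$ with $k$ rows and $\gamma(G)\geq\ln k-7$.
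\end{theorem}
\begin{proof}
Since $\gamma(G)\geq1$ always holds, we may assume that $k\geq4$. Take $K=\lfloor\sqrt k/2\rfloor$, so that $\sum_jm_j\leq k$ and $\Phi\geq\ln(k/4)-4.7>\ln k-7$. In an $\F_q$-vector space with basis $\{\mathbf f_{j,a}\mid j\in[t],\,a\in[m_j]\}$, define
\[
\mathbf g_x=\sum_{j=1}^t\mathbf f_{j,x_j}\quad\text{for }x\in[m_1]\times\cdots\times[m_t],\qquad\qquad
\boldsymbol\phi_j=\sum_{a=1}^{m_j}(-1)^a\,\mathbf f_{j,a}\quad\text{for }j\in[t].
\]
Since $m_j$ is even, the sum of $(-1)^{x_j}\mathbf g_x$ along any line of the grid in direction $j$ equals $\boldsymbol\phi_j$. The vectors $\boldsymbol\phi_j$ are independent. We may therefore identify the span of the $\mathbf g_x$ with $\F_q^{k_0}$, where $k_0\leq\sum_jm_j$, in such a way that $\boldsymbol\phi_j=\be_j$ for $j\in[t]$.

Let $G_0$ be the matrix whose columns are the $N=m_1\cdots m_t$ vectors $\mathbf g_x$. The lines in direction $j$ are $N/m_j$ disjoint recovery sets for $u_j$. Moreover, every recovery set for $u_j$ has at least $m_j$ elements, because $\boldsymbol\phi_j$ involves all of $\mathbf f_{j,1},\ldots,\mathbf f_{j,m_j}$ and each $\mathbf g_x$ involves only one of them.

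Define $\mu_j=N/m_j-N/m_{j+1}$ for $j<t$, $\mu_t=N/m_t$, and $\mu_j=0$ for $j>t$. Then
\begin{equation}\label{eq:mu}
\sum_{l\geq j}\mu_l=\frac N{m_j}\quad\text{for }j\in[t],\qquad\qquad\sum_{j=1}^t\mu_jm_j=N\Phi.
\end{equation}
Append $k-k_0$ zero rows to $G_0$, and let $G=[\,I_k\mid G_0\mid\cdots\mid G_0\,]$ with $r$ copies of $G_0$. If $I\subseteq[k]$ has least element $j\leq t$, then $r\boldsymbol\mu(I)\leq rN/m_j\leq\sigma(I)$. Hence $r\boldsymbol\mu\in\A(G)$.

Give weight $m_t$ to the first $k$ servers and weight $1$ to the others. Then $y_j(w)\geq m_j$ for $j\in[t]$, and Lemma \ref{lem:dual}(a) yields
\[
\gamma(G)\geq\frac{rN\Phi}{rN+km_t}.
\]
For sufficiently large $r$, this exceeds $\ln k-7$.
\end{proof}

\begin{example}
The matrix $G_0$ can be formed from any increasing sequence of positive even integers. The sequence $(2,4)$ gives an $[8,5]$ code with $\sigma(\{1\})=\sigma(\{1,2\})=4$ and $\sigma(\{2\})=2$. The demand $\lambda_1=\lambda_2=2$ satisfies \eqref{eq:hall}, but it puts a total load of at least $2\cdot2+2\cdot4=12$ on the eight servers.
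\end{example}

The same construction shows that the aggregate rates of a group of objects do not contain enough information to avoid the logarithmic loss on that group.

\begin{corollary}\label{cor:twin}
For every $K\geq1$, there are binary generator matrices $G_0$ and $G_1$, each with between $t$ and $4K^2$ rows, that have the same value of $\sigma(I)$ for every $I\subseteq[t]$ and the following property. Some demand for $u_1,\ldots,u_t$ is achievable with $G_1$, but requires servers of capacity at least $2\ln(K+1)-4.7$ with $G_0$.
\end{corollary}
\begin{proof}
Take the $k_0\times N$ matrix $G_0$ and the demand $\boldsymbol\mu$ from the preceding proof, with $q=2$. The two properties of the recovery sets give $\sigma(I)=N/m_{\min I}$ for nonempty $I\subseteq[t]$. By \eqref{eq:mu}, serving $\boldsymbol\mu$ requires capacity at least $\Phi$.

Each $\mu_j$ is a multiple of $2^{t-1}$. Let $G_1$ have $t$ rows and $t$ groups of columns, where group $j$ contains every nonzero vector of $\langle\be_1,\ldots,\be_j\rangle$ exactly $\mu_j/2^{j-1}$ times. For each $i\leq j$, group $j$ splits into $\mu_j$ recovery sets for $u_i$, with columns $\{\be_i\}$ or $\{\mathbf x,\mathbf x+\be_i\}$. Hence $\boldsymbol\mu$ is achievable, and $\sigma(I)\geq\sum_{j\geq\min I}\mu_j=N/m_{\min I}$.

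Conversely, every recovery set for an object indexed by $I$ contains a column with an odd number of ones in the rows $I$. Group $j$ has $\mu_j$ such columns if $j\geq\min I$, and none otherwise. By Lemma \ref{lem:dual}(b), $\sigma(I)\leq N/m_{\min I}$.
\end{proof}

The codes of Theorem \ref{thm:field} are very long. In order to prescribe the length, we next construct a short substitute for $G_0$ over large fields.

\begin{lemma}\label{lem:short}
Let $K\geq1$, $N=7K^2$ and $q>4^N$. There is a $k_0\times N$ matrix $G_0$ of rank $k_0$ over $\F_q$, with $t\leq k_0\leq N$, such that the following hold for every $j\in[t]$.
\begin{enumerate}[(a)]
\item The object $u_j$ has $m_j$ pairwise disjoint recovery sets.
\item If $\be_j$ lies in the span of $\{G_0^{(v)}\mid v\in R\}\cup\{\be_l\mid l\in[t],\,l\neq j\}$, then $|R|\geq\lfloor N/m_j\rfloor$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\Xi_1,\ldots,\Xi_t$ be disjoint sets of labels with $|\Xi_j|=m_j$, and let $\Xi$ be their union. Since $2|\Xi|\leq N$, we can choose pairwise disjoint two-element sets $P_\xi\subseteq[N]$ for $\xi\in\Xi$.

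For each $j$, we partition $[N]$ into parts $E_\xi$, $\xi\in\Xi_j$, as follows. First put $P_\xi$ into $E_\xi$. Then list the other $N-2m_j$ elements so that the two members of each remaining pair are consecutive, and distribute them cyclically among the $m_j\geq2$ parts. Every part has at least $\lfloor N/m_j\rfloor$ elements, and $P_\eta\not\subseteq E_\xi$ for all distinct $\xi,\eta\in\Xi$.

For $X\subseteq\Xi$, put $U(X)=\bigcup_{\eta\in X}E_\eta$. If $\xi\in X$, then $U(X)\setminus E_\xi$ contains an element of $P_\eta$ for every $\eta\in X\setminus\{\xi\}$. Therefore
\begin{equation}\label{eq:expand}
|U(X)|\geq|E_\xi|+|X|-1.
\end{equation}

Choose vectors $\mathbf h_\xi\in\F_q^N$ that vanish outside $E_\xi$, with all remaining entries independent and uniformly distributed. For a fixed nonzero $\mathbf c\in\F_q^\Xi$ with support $X$, the coordinates of $\mathbf h(\mathbf c)=\sum_\xi c_\xi\mathbf h_\xi$ in $U(X)$ are independent and uniform. Thus $\mathbf h(\mathbf c)$ vanishes on a given set $Z\subseteq U(X)$ of size $|X|$ with probability $q^{-|X|}$. There are at most $4^N$ pairs $(X,Z)$, and at most $q^{|X|-1}$ vectors with support $X$ up to scalar multiples. Since $4^N/q<1$, we can fix the $\mathbf h_\xi$ so that, for every nonzero $\mathbf c$ with support $X$, the vector $\mathbf h(\mathbf c)$ has at most $|X|-1$ zeros in $U(X)$. By \eqref{eq:expand},
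\begin{equation}\label{eq:weight}
\mathbf h(\mathbf c)\text{ has at least }\lfloor N/m_j\rfloor\text{ nonzero coordinates whenever }c_\xi\neq0\text{ for some }\xi\in\Xi_j.
\end{equation}
In particular, the $\mathbf h_\xi$ are linearly independent.

Let $V$ be the space of all $\mathbf h(\mathbf c)$ with $\sum_{\xi\in\Xi_j}c_\xi=0$ for every $j$. In $\F_q^N/V$, the vectors $\mathbf h_\xi$ with $\xi\in\Xi_j$ have a common image, and these $t$ images are independent. Identify the quotient with $\F_q^{k_0}$ so that they become $\be_1,\ldots,\be_t$, and let $G_0$ be the matrix of the quotient map. Then $G_0\mathbf h_\xi=\be_j$ for $\xi\in\Xi_j$, so the corresponding parts $E_\xi$ are recovery sets for $u_j$. This proves (a).

Under the hypothesis of (b), some $\mathbf x$ supported in $R$ satisfies $G_0\mathbf x=\be_j+\sum_{l\in[t]\setminus\{j\}}\alpha_l\be_l$. Hence $\mathbf x=\mathbf h(\mathbf c)$ with $\sum_{\xi\in\Xi_j}c_\xi=1$, and (b) follows from \eqref{eq:weight}.
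\end{proof}

To prescribe the dimension and the dual distance, we will add to each stored symbol a symbol of a second code. The latter is a generic code with disjoint local parity checks, as used in the theory of locally recoverable codes \cite{GHSY}.

\begin{lemma}\label{lem:mask}
Let $d^\perp\geq2$ and $p\geq1$, let $Y_1,\ldots,Y_p$ be disjoint $d^\perp$-element subsets of $[n']$, and let $d^\perp-1\leq k'\leq n'-p$. For every sufficiently large $q$, there is a $k'\times n'$ matrix $H$ of rank $k'$ over $\F_q$ in which any $d^\perp-1$ columns are independent and the columns of each $Y_v$ sum to zero.
\end{lemma}
\begin{proof}
Let $H'$ be an $(n'-p)\times n'$ matrix with kernel $\langle\mathbf 1_{Y_1},\ldots,\mathbf 1_{Y_p}\rangle$. Every nonzero vector of this kernel has Hamming weight at least $d^\perp$, so any $d^\perp-1$ columns of $H'$ are independent. Put $H=AH'$, where $A$ has $k'$ rows. We need $A$ to have rank $k'$ and to be injective on the span of any $d^\perp-1$ columns of $H'$. Each of these finitely many conditions is guaranteed by the nonvanishing of a nonzero polynomial of degree at most $k'$ in the entries of $A$. They can all be met once $q$ exceeds the degree of the product of these polynomials.
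\end{proof}

We can now show that Theorems \ref{thm:upper} and \ref{thm:sys} are best possible up to an additive constant for all admissible parameters.

\begin{theorem}\label{thm:lower}
Let $(n,k,d^\perp)$ be admissible, and let $q$ be a prime power that is sufficiently large in terms of $n$. Among the linear codes over $\F_q$ of length $n$, dimension $k$ and dual distance exactly $d^\perp$,
\begin{enumerate}[(a)]
\item some code has a generator matrix $G$ with $\gamma(G)\geq\ln M-9$;
\item some code has a systematic generator matrix $G$ with $\gamma(G)\geq\ln\Ms-9$.
\end{enumerate}
\end{theorem}
\begin{proof}
We treat both parts together. Put $(M',r,\varepsilon)=(M,1,0)$ for (a), and $(M',r,\varepsilon)=(\Ms,\lfloor1+\ln Q\rfloor,1)$ for (b). In both cases, $M'\leq s$ and $rM'\leq Q$. If $M'<9$, any systematic matrix with the given parameters will do, and one is obtained by row reduction from Lemma \ref{lem:mask} with $(n',k',p)=(n,k,1)$.

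Assume now that $M'\geq9$, and put $K=\lfloor\sqrt{M'}/3\rfloor$. Take $N=7K^2$ and the $k_0\times N$ matrix $G_0$ from Lemma \ref{lem:short}. Since $t\leq K$,
\[
N+1\leq s\qquad\text{and}\qquad rN+t+1\leq9rK^2\leq Q.
\]
Let $n'=n-\varepsilon t$, $k'=k-k_0$ and $p=rN+1$. Then
\[
pd^\perp+t\leq Qd^\perp\leq n,\qquad k'\geq k-N\geq d^\perp-1,\qquad k'\leq k\leq n-Q\leq n'-p.
\]
We can therefore choose disjoint $d^\perp$-element sets $Y_1,\ldots,Y_p\subseteq[n']$ with $v\in Y_v$ for $v\in[rN]$, and apply Lemma \ref{lem:mask}. Write the resulting matrix as $H=[\,H_1\mid H_2\,]$, where $H_1$ has $rN$ columns. Define
\[
G=\begin{bmatrix}\widetilde G_0&0&E\\ H_1&H_2&0\end{bmatrix},
\]
where $\widetilde G_0=[\,G_0\mid\cdots\mid G_0\,]$ consists of $r$ copies of $G_0$. The last block of columns is absent if $\varepsilon=0$, and $E=[\,\be_1\cdots\be_t\,]$ if $\varepsilon=1$.

We first check the parameters. For $v\in[rN]$, the columns of $G$ indexed by $Y_v$ sum to the vector with upper part $\widetilde G_0^{(v)}$ and lower part zero. Since $G_0$ and $H$ have full row rank, $G$ has rank $k$. The columns of $E$ are independent, so a nontrivial linear relation among the columns of $G$ gives a nontrivial relation among those of $H$. It therefore involves at least $d^\perp$ columns. The set $Y_p$ avoids $[rN]$, so its columns in $G$ sum to zero. Hence the dual distance is exactly $d^\perp$.

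We next give a vector in $\A(G)$. If $R$ is a recovery set for $u_j$ in $\widetilde G_0$, then $\bigcup_{v\in R}Y_v$ is one in $G$. By Lemma \ref{lem:short}(a), $u_j$ thus has $rm_j$ disjoint recovery sets for each $j\in[t]$. Put $\lambda_j=r(m_j-m_{j-1})$ for $j\in[t]$, and $\lambda_j=0$ otherwise. If $j$ is the largest element of $I\cap[t]$, then $\bl(I)\leq rm_j\leq\sigma(I)$. Hence $\bl\in\A(G)$.

Give weight $1$ to the first $rN$ servers, weight $0$ to those of the middle block, and weight $\lfloor N/m_j\rfloor$ to the $j$-th server of the last block, if that block is present. By Lemma \ref{lem:seq}, $w([n])\leq(r+\varepsilon)N$. Consider a recovery set for $u_j$, $j\in[t]$, that does not use the $j$-th server of the last block. Restricting to the first $k_0$ rows and applying Lemma \ref{lem:short}(b), we see that it contains at least $\lfloor N/m_j\rfloor$ of the first $rN$ servers. Thus $y_j(w)\geq\lfloor N/m_j\rfloor$, and
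\[
\sum_j\lambda_jy_j(w)\geq r\sum_{j=1}^t(m_j-m_{j-1})\Bigl(\frac N{m_j}-1\Bigr)=rN\Bigl(\Phi-\frac27\Bigr).
\]
Since $(K+1)^2>M'/9$, Lemmas \ref{lem:dual}(a) and \ref{lem:seq} give
\[
\gamma(G)\geq\frac r{r+\varepsilon}\Bigl(\ln\frac{M'}9-5\Bigr)\geq\ln\frac{M'}9-6>\ln M'-9.
\]
For $\varepsilon=1$, the middle inequality uses $\ln M'\leq\ln Q<r$.

Finally, let $\varepsilon=1$. Extend the columns $\be_1,\ldots,\be_t$ of $G$, in this order, to an invertible matrix $B$ made of columns of $G$. Then $B^{-1}G$ is a systematic generator matrix of the same code. Since $B^{-1}\be_j=\be_j$ for $j\in[t]$, the recovery sets of $u_1,\ldots,u_t$ are unchanged. The estimate above uses only these recovery sets, so it also holds for $B^{-1}G$.
\end{proof}

\begin{remark}
Take $k=\lfloor n/2\rfloor$ and $d^\perp=2$ in Theorem \ref{thm:lower}, and use $Q\leq n$ in Theorems \ref{thm:upper} and \ref{thm:sys}. It follows that, over sufficiently large fields, the worst-case gap with $n$ servers is $\ln n+O(1)$, whereas for systematic matrices it is $\ln n-\ln\ln n+O(1)$.
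\end{remark}

\section{Applications: Codes with a Small Aggregate Gap}\label{sec:app}
In this section, we return to the kinds of codes whose aggregate rates were studied in \cite{YCB}.

\begin{enumerate}
\item[(I)] \textbf{MDS and near-MDS codes:} These have $s=1$ and $s=2$, respectively. By Theorem \ref{thm:upper}(b), every generator matrix of an MDS code has gap at most $5$, and every generator matrix of a near-MDS code with $k\geq2$ has gap at most $7$. The matrix need not be systematic, and the length and the field are arbitrary.

\item[(II)] \textbf{Codes of large dual distance:} If $d^\perp\geq\max\{2,\delta n\}$ with $\delta>0$, then Theorem \ref{thm:upper}(c) gives $\gamma(G)\leq5+\ln(1/\delta)$. For instance, every generator matrix of a Hamming code has gap less than $6$, since $d^\perp>n/2$.

\item[(III)] \textbf{Codes whose duals support designs:} For nonempty $I\subseteq[k]$, let $\gamma_I(G)$ be the least $c$ such that every vector of $\A(G)$ supported on $I$ lies in $c\Lambda(G)$. The following theorem computes this quantity under the hypotheses of \cite[Thm.~3]{YCB}.
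\end{enumerate}

\begin{theorem}\label{thm:design}
Let $G$ be a systematic generator matrix with admissible parameters $(n,k,d^\perp)$, and let $I\subseteq[k]$ have cardinality $t$, where $1\leq t\leq\min\{d^\perp-1,n-d^\perp+1\}$. Suppose that the distinct supports of the minimum-weight dual codewords form a $(t+1)$-design, that is, all $(t+1)$-subsets of $[n]$ lie in the same number of these supports. Then
\[
\gamma_I(G)=1+\frac{(t-1)(d^\perp-2)}{(d^\perp-1)(n+d^\perp-2)}.
\]
\end{theorem}
\begin{proof}
Put $D=d^\perp-1$, $\alpha=1-1/D$ and $c=1+(t-1)\alpha/(n+D-1)$, which is the claimed value. A $(t+1)$-design is also a design of every smaller strength, so \cite[Thms.~2 and 3]{YCB} give $\sigma(J)=|J|+(n-|J|)/D=n/D+\alpha|J|$ for all nonempty $J\subseteq I$.

Hence a nonnegative vector supported on $I$ lies in $\A(G)$ if and only if $\sum_{i\in I}(\lambda_i-\alpha)_+\leq n/D$. Every such vector is bounded coordinatewise by a convex combination of the vectors $\boldsymbol\nu_i=\alpha\mathbf 1_I+(n/D)\be_i$, $i\in I$, and these belong to $\A(G)$. It remains to show that $\boldsymbol\nu_i$ requires capacity exactly $c$.

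Give weight $D$ to server $i$ and weight $1$ to all other servers. By Lemma \ref{lem:size} with $a=1$, we have $y_i(w)\geq D$. Lemma \ref{lem:dual}(a) then shows that every $\bl\in\Lambda(G)$ satisfies
\begin{equation}\label{eq:facet}
D\lambda_i+\sum_{j\neq i}\lambda_j\leq n+D-1.
\end{equation}
The vector $\boldsymbol\nu_i/c$ gives equality in \eqref{eq:facet}, and so $\gamma_I(G)\geq c$.

For the converse, let $i\in J\subseteq I$. By the count in the proof of \cite[Thm.~3]{YCB}, the supports $B$ with $B\cap J=\{i\}$ cover all servers outside $J$ the same positive number of times. Assigning equal rates to the recovery sets $B\setminus\{i\}$, and rate $1$ to each singleton in $J$, shows that
\[
\mathbf 1_J+\frac{n-|J|}D\,\be_i\in\Lambda(G).
\]
This vector also gives equality in \eqref{eq:facet}. Combine the vectors for $J=I$ and $J=\{i\}$ with coefficients $\alpha/c$ and $1-\alpha/c$. The result agrees with $\boldsymbol\nu_i/c$ outside coordinate $i$, and hence, by equality in \eqref{eq:facet}, everywhere. Thus $\boldsymbol\nu_i\in c\Lambda(G)$.
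\end{proof}

Table \ref{tab} lists the values for four cases treated in \cite{YCB}. Under the hypotheses of Theorem \ref{thm:design}, if $t\geq2$ and $d^\perp\geq3$, the aggregate inequalities never describe the achievable demands on $I$ exactly. For the extended binary Golay code, however, the discrepancy on any four objects is less than nine percent.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lll}
\hline
Code & Size $t$ of $I$ & $\gamma_I(G)$\\
\hline
$[n,k]$ MDS & $t\leq\min\{k,n-k\}$ & $1+\frac{(t-1)(k-1)}{k(n+k-1)}$\\
$\mathrm{RM}(1,m)$, $m\geq3$ & $t=2$ & $1+\frac{2}{3(2^m+2)}$\\
Extended binary Golay & $t\leq4$ & $1+\frac{t-1}{35}$\\
Extended ternary Golay & $t\leq4$ & $1+\frac{t-1}{20}$\\
\hline
\end{tabular}
\caption{Exact gaps on $t$ data objects for systematic generator matrices.}\label{tab}
\end{table}

\section{Conclusion and future work}
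We have measured how well the aggregate service rates of all subsets describe the service rate region. For every admissible triple $(n,k,d^\perp)$ and all sufficiently large fields, the worst-case loss is $\ln M+O(1)$ for arbitrary generator matrices and $\ln\Ms+O(1)$ for systematic ones. The upper bounds hold over every finite field. Our lower bound for prescribed parameters needs a large field, and our lower bound over a fixed field does not control the length or the dual distance. It remains open to find the worst-case gap for binary codes with all three parameters prescribed. We have not optimized the additive constants, and it would be of particular interest to know the exact worst-case gap of MDS codes. Another problem is to characterize the generator matrices with $\gamma(G)=1$.

\begin{thebibliography}{99}
\bibitem{Aktas} M. Akta\c{s}, G. Joshi, S. Kadhe, F. Kazemi, and E. Soljanin, ``Service rate region: A new aspect of coded distributed system design,'' \emph{IEEE Trans. Inf. Theory}, vol.~67, no.~12, pp.~7940--7963, 2021.
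\bibitem{Polytope} G. N. Alfarano, A. B. K{\i}l{\i}\c{c}, A. Ravagnani, and E. Soljanin, ``The service rate region polytope,'' arXiv:2303.04021.
\bibitem{Dual} G. N. Alfarano, A. Ravagnani, and E. Soljanin, ``Dual-code bounds on multiple concurrent (local) data recovery,'' in \emph{Proc. IEEE ISIT}, 2022.
\bibitem{Hamming} P. Choudhary and M. Bhaintwal, ``The service rate region of Hamming codes,'' arXiv:2509.22898.
\bibitem{GHSY} P. Gopalan, C. Huang, H. Simitci, and S. Yekhanin, ``On the locality of codeword symbols,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~11, pp.~6925--6934, 2012.
\bibitem{Iri} M. Iri, ``On an extension of the maximum-flow minimum-cut theorem to multicommodity flows,'' \emph{J. Oper. Res. Soc. Japan}, vol.~13, pp.~129--135, 1971.
\bibitem{Kahale} N. Kahale, ``On reducing the cut ratio to the multicut problem,'' DIMACS Technical Report, 1993.
\bibitem{Geo} F. Kazemi, S. Kurz, and E. Soljanin, ``A geometric view of the service rates of codes problem and its application to the service rate of the first order Reed--Muller codes,'' in \emph{Proc. IEEE ISIT}, 2020, pp.~66--71.
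\bibitem{Ly} H. Ly and E. Soljanin, ``Maximal achievable service rates of codes and connections to combinatorial designs,'' arXiv:2506.16983.
\bibitem{LyRM} H. Ly, E. Soljanin, and V. Lalitha, ``On the service rate region of Reed--Muller codes,'' arXiv:2501.13105.
\bibitem{OK} K. Onaga and O. Kakusho, ``On feasibility conditions of multicommodity flows in networks,'' \emph{IEEE Trans. Circuit Theory}, vol.~18, pp.~425--429, 1971.
\bibitem{PT} S. Plotkin and \'E. Tardos, ``Improved bounds on the max-flow min-cut ratio for multicommodity flows,'' \emph{Combinatorica}, vol.~15, pp.~425--434, 1995.
\bibitem{YCB} M. Yadav, P. Choudhary, and M. Bhaintwal, ``Bounds on the service rates of linear codes and their connections to combinatorial designs,'' arXiv:2610.26683.
\bibitem{Yu} C. Yu, L. Sun, and Y. Zhang, ``New results towards the characterization of service rate region of Reed--Muller codes,'' arXiv:2608.00810.
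\end{thebibliography}
\end{document}
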